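# Hypoelliptic diffusions: level crossings and the rate $n^{-3/8}$ under partial observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the synaptic-conductance model of Ditlevsen and Samson, a membrane potential is driven by two hidden square-root diffusions. Their noise amplitudes are estimated with error $n^{-1/2}$ from $n$ complete observations. We study what is possible when only the potential is sampled, without measurement noise, on a fixed time interval and under the Feller condition. If the potential is confined between the reversal potentials, the optimal error is $n^{-1/4}$. This changes when it crosses one of at most three critical levels. For a class of three-dimensional hypoelliptic diffusions containing this model, started off the critical levels, we prove local asymptotic mixed normality at the rate $n^{-3/8}$. The Fisher information is a finite sum over the crossing times, with the explicit constant $2^{7/4}\Gamma(3/4)^2$. In the conductance model we construct an estimator that attains the bound whenever this information is invertible. For the excitatory amplitude, one crossing of the inhibitory reversal potential is enough.

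## 1. Introduction

Hypoelliptic diffusions are usually recorded through their smooth coordinate alone. An example from neuroscience is the Synaptic Inhibition and Excitation (SIE) model

$$
\begin{aligned}
C_m\,dV_t&=\{-G_L(V_t-V_L)-G_{E,t}(V_t-V_E)-G_{I,t}(V_t-V_I)+I_{inj}\}\,dt,\\
dG_{k,t}&=-\tau_k^{-1}(G_{k,t}-\bar g_k)\,dt+\sigma_k\sqrt{G_{k,t}}\,dB_{k,t},\qquad k=E,I,
\end{aligned}\tag{1}
$$

with independent Brownian motions $B_E,B_I$. The potential $V$ is measured and the conductances are hidden. Ditlevsen and Samson (2019) obtain the rate $n^{-1/2}$ for diffusion parameters from complete observations. For partial observations they give a particle SAEM algorithm and test it on (1), but derive no statistical rate. We ask how accurate any method can be for $(\sigma_E,\sigma_I)$.

The theory for complete observations has since been sharpened and extended (Gloter and Yoshida, 2020; Iguchi et al., 2023). For partial observations, Gloter and Gobet (2008) and Fukasawa and Ogihara (2020) prove local asymptotic mixed normality (LAMN) in models where the rate $n^{-1/2}$ survives. Gaudlitz and Gökalp (2026) treat a drift parameter of a coupled linear system, and Pospischil et al. (2009) fit Gaussian conductances to a single trace.

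Model (1) is different because the local variance of $dV/dt$ is itself hidden. This suggests the rate $n^{-1/4}$ found by Hoffmann (2002) for stochastic volatility; see Liu (2026) for recent nonparametric bounds.

That rate is correct only as long as the variance depends on the hidden state. At certain levels of $V$ the dependence disappears, and since $V$ is differentiable, it disappears linearly in time. As a heuristic, the data near a crossing at time $0$ resemble

$$dY_t=\{\theta+t(u+B_t)\}\,dt+n^{-1/2}dW_t,$$

with $u$ unknown and $B$ a hidden Brownian motion. Averaging over $[-b,b]$ removes $tu$ and leaves errors of orders $b^{3/2}$ and $(nb)^{-1/2}$. They balance at $b=n^{-1/4}$, where both equal $n^{-3/8}$.

We prove that this is the exact rate, and compute the exact constant. To first order, all the information comes from shrinking neighbourhoods of finitely many instants. Two of the critical levels are the reversal potentials. The third depends on the ratio $\sigma_I/\sigma_E$, and at that level neither synaptic current vanishes. We know of no earlier information bound of this form for a diffusion.

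Several tools are borrowed. Malliavin representations of the score are due to Gobet (2001), and revealing the velocity once per block is the device of Gloter and Gobet (2008). Splitting a derivative of the flow into a damped part and a part that is integrated by parts follows Hairer and Mattingly (2006). Our contribution to the method is to steer the hidden part of that derivative along a nearly singular profile, chosen so that the resulting weight is asymptotically a function of the data.

Section 2 introduces the models and Section 3 the estimating function. Section 4 gives the general results, and Section 5 applies them to (1). The proofs are in Section 6.

## 2. Models

Let $X=(V,Z,U)$ solve

$$
\begin{aligned}
dV_t&=Z_t\,dt,\\
dZ_t&=b_1(X_t;\theta)\,dt+\alpha(X_t;\theta)\,dW^1_t,\\
dU_t&=b_2(X_t;\theta)\,dt+\beta(X_t;\theta)\,dW^1_t+\gamma(X_t;\theta)\,dW^2_t,
\end{aligned}\tag{2}
$$

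from a fixed point $x_0=(v_0,z_0,u_0)$ of an open set $\mathcal X\subset\mathbb R^3$. Here $W$ is a standard planar Brownian motion, the same for all $\theta$ in an open set $\Theta\subset\mathbb R^d$. Fix $\theta_0\in\Theta$ and assume the following.

**(C1)** The coefficients are $C^\infty$ on $\mathcal X\times\Theta$, with $\alpha,\gamma>0$, and the solution stays in $\mathcal X$ on $[0,T]$.

**(C2)** There are smooth functions $Q_0$ on $\mathbb R^2\times\Theta$ and $m$ on $\mathbb R\times\Theta$ such that
$$Q(x;\theta):=\alpha^2(x;\theta)=Q_0(v,z;\theta)+m(v;\theta)\,u .$$

**(C3)** The function $m(\cdot;\theta_0)$ has finitely many zeros, all simple, and $m(v_0;\theta_0)\ne0$.

### 2.1. Likelihood and objectives

The data are $V_{0:n}=(V_{i\Delta})_{0\le i\le n}$, with $\Delta=T/n$ and $T$ fixed. Their exact law is $P^n_\theta$. Our lower bounds allow the statistician to know $x_0$ and the drift. Our estimators use neither the drift nor $(z_0,u_0)$.

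### 2.2. Notation

Put $\varepsilon=\Delta^{1/4}$ and $r=\Delta^{3/8}=\varepsilon^{3/2}$, and define

$$q=\frac{\partial_\theta Q}{2Q}\in\mathbb R^d,\qquad \mu=z\,\partial_vm,\qquad \nu=\frac\beta\alpha,\qquad w=\Big(\frac{\sqrt2\,Q|\mu|}{\gamma}\Big)^{1/2}.$$

Functions and paths are taken at $\theta_0$ unless stated otherwise. We write $\|\cdot\|_p$ for the $L^p$ norm. A quantity is $O_*(\varepsilon^c)$ if it is $O_P(\varepsilon^{c'})$ for every $c'<c$, uniformly in its time index.

### 2.3. Critical levels

The zeros of $m$ are the *critical levels*, and the times at which $m(V_t)=0$ are the *crossings*.

**Proposition 1.** *Under (C1)–(C3), almost surely there are finitely many crossings $\tau_1<\dots<\tau_J$ in $[0,T]$. They lie in $(0,T)$, and $\mu(X_{\tau_j})\ne0$ for each $j$.*

We can therefore define

$$
\mathcal I=2^{7/4}\,\Gamma(3/4)^2\sum_{j=1}^J\Big[\Big(\frac{Q}{\gamma|\mu|}\Big)^{1/2}qq^T\Big](X_{\tau_j}).\tag{3}
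$$

### 2.4. Synaptic-conductance model

In (1), let $\theta=(\sigma_E,\sigma_I)\in(0,\infty)^2$ and $V_I<V_E$. Let $C_m$, $G_L$, the time constants and the initial conductances be positive. Assume the Feller condition $2\bar g_k/\tau_k>\sigma_k^2$, so that the conductances stay positive. Put

$$F_k(v)=\frac{V_k-v}{C_m}\quad(k=E,I),\qquad F_L(v)=\frac{G_L(V_L-v)+I_{inj}}{C_m}.$$

Since $F_E-F_I$ is a nonzero constant, we may use the coordinates

$$Z=F_L+F_EG_E+F_IG_I,\qquad U=G_E+G_I .$$

After a Cholesky factorisation, the model has the law of (2), with

$$
Q=\sigma_E^2F_E^2G_E+\sigma_I^2F_I^2G_I,\qquad m=\frac{F_EF_I(\sigma_I^2F_I-\sigma_E^2F_E)}{F_E-F_I}.\tag{4}
$$

The critical levels are $V_I$, $V_E$ and, if $\sigma_E\neq\sigma_I$,

$$v^*=\frac{\sigma_I^2V_I-\sigma_E^2V_E}{\sigma_I^2-\sigma_E^2}\notin[V_I,V_E].$$

Conditions (C1)–(C3) hold whenever $V_0$ is not critical.

## 3. Estimating function

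### 3.1. The kernel

Let

$$\phi(s)=\frac s2\int_0^1(1-y^2)^{-1/4}e^{-s^2y/2}\,dy,\qquad K(s)=1-s\phi(s).$$

This function, and the constant below, are classical in the theory of tearing modes in plasmas (Furth et al., 1963; Rutherford and Furth, 1971).

**Lemma 1.** *We have $\phi''=-sK$ and $|\phi^{(k)}(s)|\le C_k(1+|s|)^{-1-k}$, so that $K(s)=O(s^{-4})$. Moreover,*

$$\kappa:=\int K=\int(K^2+\phi'^2)=\sqrt2\,\Gamma(3/4)^2 .$$

Thus (3) can be written $\mathcal I=2\kappa\sum_j[w|\mu|^{-1}qq^T](X_{\tau_j})$.

### 3.2. Local statistics

Put $\hat Z_t=(V_t-V_{t-\Delta})/\Delta$. For an interval $I$ consisting of $k\ge2$ sampling steps, let $\mathbf d$ be the vector of the $k-1$ second differences of the data in $I$. Set

$$\hat Q[I]=\frac{\mathbf d^T\Sigma^{-1}\mathbf d}{(k-1)\Delta^3},$$

where $\Sigma$ is tridiagonal, with $2/3$ on the diagonal and $1/6$ beside it.

Let $\ell_n$ be the smallest power of two exceeding $\varepsilon^{-1/2}$. Put $D=\ell_n\Delta$, $D'=\lceil\Delta^{-1/2}\rceil\Delta$ and $T_i=iD$.

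**Definition 1.** Evaluate all functions at a trial value $\vartheta$. A *passage* is a maximal run of consecutive indices $i$ with $D'\le T_i\le T-D$ and $|m(V_{T_i})|\le\varepsilon^{2/3}$. For a passage starting at time $t$, put

$$\hat x=(V_t,\hat z,\hat u),\qquad \hat z=\hat Z_t,\qquad \hat u=\frac{\hat Q[t-D',t]-Q_0(V_t,\hat z)}{m(V_t)}.$$

For $i$ in the passage, put

$$\hat U_i=\hat u+\nu(\hat x)(\hat Z_{T_i}-\hat z),\qquad K_i=K\Big(\frac{m(V_{T_i})}{\varepsilon w(\hat x)}\Big).$$

Summing over the passages for which these expressions are defined, set

$$
\begin{aligned}
\Xi_n(\vartheta)&=\varepsilon^{-5/2}\sum_{\text{passages}}\frac{q(\hat x)}{Q(\hat x)}\sum_iDK_i\big\{\hat Q[T_i,T_{i+1}]-Q(V_{T_i},\hat Z_{T_i},\hat U_i)\big\},\\
\hat{\mathcal I}_n(\vartheta)&=2\kappa\sum_{\text{passages}}[w|\mu|^{-1}qq^T](\hat x).
\end{aligned}\tag{5}
$$

## 4. Partial observations

### 4.1. The information bound

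Let $N$ be a standard normal vector in $\mathbb R^d$, independent of $\mathcal I$.

**Theorem 1.** *Assume (C1)–(C3). For every $h\in\mathbb R^d$, under $\theta_0$,*

$$\log\frac{dP^n_{\theta_0+rh}}{dP^n_{\theta_0}}=h^T\Xi_n(\theta_0)-\tfrac12h^T\hat{\mathcal I}_n(\theta_0)h+o_P(1),$$

*and $(\Xi_n(\theta_0),\hat{\mathcal I}_n(\theta_0))$ converges in law to $(\mathcal I^{1/2}N,\mathcal I)$.*

*Moreover, let $e\in\mathbb R^d$, and let $\mathcal L$ be a bounded, continuous, nonnegative and nondecreasing function on $[0,\infty]$. Then*

$$
\lim_{R\to\infty}\liminf_{n\to\infty}\inf_{\hat t}\sup_{|\theta-\theta_0|\le Rr}E_\theta\,\mathcal L\big(r^{-1}|\hat t-e^T\theta|\big)\ge E\,\mathcal L\big((e^T\mathcal I^{-1}e)^{1/2}|N_1|\big).\tag{6}
$$

*The infimum is over all estimators based on $V_{0:n}$. For singular $\mathcal I$, we read $e^T\mathcal I^{-1}e$ as $\lim_{k\to\infty}e^T(\mathcal I+k^{-1}\mathrm{Id})^{-1}e\in[0,\infty]$.*

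In a direction along which $\partial_\theta Q$ vanishes at the critical levels, the crossings do not improve on Hoffmann's rate.

**Proposition 2.** *Assume (C1)–(C3), and suppose that $h^T\partial_\theta Q=m\eta_0$ at $\theta_0$, with $\eta_0$ smooth on $\mathcal X$. If $t_n=o(n^{-1/4})$, then $\|P^n_{\theta_0+t_nh}-P^n_{\theta_0}\|_{TV}\to0$. In particular, if $e^Th\ne0$, no estimator of $e^T\theta$ has error $o_P(n^{-1/4})$ uniformly near $\theta_0$.*

### 4.2. An efficient estimator

We use Newton steps with Le Cam's discretisation (Le Cam and Yang, 2000).

**Algorithm 1.** Let $\mathcal N(\vartheta)=\vartheta+r\hat{\mathcal I}_n(\vartheta)^{-1}\Xi_n(\vartheta)$, with $\mathcal N(\vartheta)=\vartheta$ when this is undefined.

1. Round a preliminary estimator $\tilde\theta_n$ to the lattice $\varepsilon\mathbb Z^d$ and apply $\mathcal N$.
2. Round the result to $\varepsilon^{1.3}\mathbb Z^d$ and apply $\mathcal N$ again. Call the outcome $\hat\theta_n$.

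**Theorem 2.** *Assume (C1)–(C3) and $P(\det\mathcal I>0)>0$. Let the true parameter be $\theta_n=\theta_0+O(r)$, and suppose that $\tilde\theta_n-\theta_n=O_P(n^{-1/4})$. Then, conditionally on $\{\det\mathcal I>0\}$,*

$$\Delta^{-3/8}(\hat\theta_n-\theta_n)\xrightarrow{\mathcal D}\mathcal I^{-1/2}N .$$

## 5. Rates in the synaptic-conductance model

**Proposition 3.** *In the model of Section 2.4, with $V_0$ not critical, there is an estimator of $(\sigma_E,\sigma_I)$ with error $O_P(n^{-1/4})$ under every sequence $\theta_n\to\theta_0$. It does not use $\tau_k$, $\bar g_k$ or the initial conductances.*

Theorems 1 and 2 therefore apply to (1) for any constant injected current. In the next result the number of crossings is deterministic.

**Theorem 3.** *In the model of Section 2.4, assume*

$$V_I<V_L+I_{inj}/G_L<V_E,\qquad T>(V_I-V_0)_+/F_L(V_I).$$

*The optimal local rates from $V_{0:n}$ are as follows.*

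| Initial potential | $\sigma_E$ | $\sigma_I$ |
|---|---|---|
| (i) $V_I<V_0<V_E$ | $n^{-1/4}$ | $n^{-1/4}$ |
| (ii) $V_0<V_I$, with no critical level in $[V_0,V_I)$ | $n^{-3/8}$ | $n^{-1/4}$ |
| (iii) $V_0<v^*<V_I$ | $n^{-3/8}$ | $n^{-3/8}$ |

*In case (iii), $\mathcal I$ is almost surely invertible and Algorithm 1 attains (6). In case (ii) there is one crossing $\tau_1$, and the only nonzero entry of $\mathcal I$ is*

$$
\mathcal I_{11}=\frac{2^{7/4}\,\Gamma(3/4)^2}{\sigma_E^2}\left(\frac{(V_E-V_I)\,G_{E,\tau_1}}{\sigma_I\sqrt{G_{I,\tau_1}}\;|Z_{\tau_1}|}\right)^{1/2}.\tag{7}
$$

*The bound (6) for $\sigma_E$ is then attained by Algorithm 1 with only the first coordinate updated, by the increment $r\,\Xi_{n,1}/\hat{\mathcal I}_{n,11}$.*

The simulations of Ditlevsen and Samson use $V_I=-80$, $V_E=0$, $V_L+I_{inj}/G_L=-71.2$, $\sigma_E=\sigma_I$ and $V_0=-60$. This is case (i). Changing only $V_0$ to $-85$ gives case (ii), for $T$ as in the theorem.

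These statements are asymptotic. The width $\varepsilon w/|\mu|$ of the kernel must be short compared with the time scale of $V$, and we make no claim about the step size of those simulations. The regime $n\Delta\to\infty$ is not treated here.

## 6. Supplementary material: proofs

### 6.1. Localisation

Let $\mathcal K\subset\mathcal X$ be a compact neighbourhood of $x_0$, and let $\chi\in C_c^\infty(\mathcal X)$ equal $1$ on $\mathcal K$. Multiply $b_1,b_2,\beta,\log\gamma$ by a cutoff equal to $1$ near $\operatorname{supp}\chi$. Replace $Q$ by

$$\Psi\Big(\tilde Q_0(v,z)+\tilde m(v)\pi(u)+\chi(x)\{Q(x;\theta)-Q(x;\theta_0)\}\Big).$$

The four new functions are bounded, with bounded derivatives of all orders, and are chosen as follows.

- $\tilde Q_0=Q_0$ near the projection of $\operatorname{supp}\chi$.
- $\tilde m=m$ on a bounded open interval containing the critical levels and the projection of $\operatorname{supp}\chi$. Outside it, $|\tilde m|$ is bounded below.
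- $\pi$ is nondecreasing, and is the identity on an open interval containing the projection of $\operatorname{supp}\chi$.
- $\Psi$ has a positive lower bound, and is the identity on an open interval containing $Q(\operatorname{supp}\chi)$.

For $\theta$ near $\theta_0$, the new coefficients of $(Z,U)$ are bounded with all their derivatives, are uniformly elliptic, and agree with the old ones on $\mathcal K$. We keep the old names for them, but the statistics (5) are unchanged. At $\theta_0$,

$$
\partial_\theta\log\alpha=\chi q,\qquad \partial_u\log\alpha=gm,\tag{8}
$$

where $g$ is bounded and equals $1/(2Q)$ on $\operatorname{supp}\chi$. Also $\|\sup_{t\le T}|X^\theta_t-X^{\theta_0}_t|\|_p\le C|\theta-\theta_0|$.

It follows that, for $\theta_n\to\theta_0$, the upper limit of the probability that the original and localised paths differ tends to zero as $\mathcal K\uparrow\mathcal X$. We work in the localised model from now on. Let $\mathcal E$ be the event that every $X_{\tau_j}$ is interior to $\mathcal K$.

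### 6.2. Technical lemmas

**Proof of Lemma 1.** Differentiation under the integral gives

$$-\phi''+s^2\phi=-s\int_0^1\partial_y\{(1-y^2)^{3/4}e^{-s^2y/2}\}\,dy=s,$$

which is $\phi''=-sK$. The bounds follow from $|\partial_s^k(se^{-s^2y/2})|\le C_ky^{(k-1)/2}e^{-s^2y/4}$. Integration by parts gives $\int\phi'^2=\int s\phi K=\int(K-K^2)$. Finally,

$$K(s)=\tfrac12\int_0^1(3y-s^2y^2)(1-y^2)^{-1/4}e^{-s^2y/2}\,dy,$$

so $\int K=\sqrt{2\pi}\int_0^1y^{1/2}(1-y^2)^{-1/4}dy=\sqrt2\,\Gamma(3/4)^2$. $\square$

Fix $h\in\mathbb R^d$ and write $\partial=h^T\partial_\theta$. Fix an integer $\ell$ and put $\delta=\ell\Delta\le T$. Let $e_0,\dots,e_\ell$ be an orthonormal basis of the continuous piecewise affine functions in $L^2[0,\delta]$ with knots in $\Delta\mathbb Z$. Define

$$\xi^\ell=\sum_{k=0}^\ell\Big\{\Big(\int e_k\,dW^1\Big)^2-1\Big\}.$$

For the solution started at $x$ with parameter $\theta$, put $\mathbf X=(V_\Delta,\dots,V_{\ell\Delta},Z_\delta,U_\delta)$. In the next lemma the coefficients are evaluated at $\theta$.

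**Lemma 2.** *For $y,c\in\mathbb R$, let $Y=(\partial+y\partial_u)X$ be the derivative of the flow, and put*

$$y'=Y^U_\delta-\nu(x)Y^Z_\delta-\delta c,\qquad \omega=(\partial+y\partial_u)\log\alpha(x).$$

*There is a centred variable $S$ such that, for $f\in C_b^1$,*

$$
(\partial+y\partial_u)\,Ef(\mathbf X,\theta)=E\big[(\partial f+y'\partial_uf)(\mathbf X,\theta)\big]+E[f(\mathbf X,\theta)S].\tag{9}
$$

*On the right, $\partial_u$ acts on the last coordinate of $\mathbf X$. With $C$ independent of $x,\theta,\Delta,y,c$,*

$$
\big\|S-\omega\xi^\ell-cW^2_\delta/\gamma(x)\big\|_2\le C\sqrt\delta\,(1+|z|)(1+|y|+\sqrt\delta|c|).\tag{10}
$$

**Proof.** Write $\mathsf D$ for the Malliavin derivative, $\mathsf D^*$ for its adjoint and $\|\cdot\|_{k,p}$ for the Sobolev norms (Nualart, 2006). Define

$$G_k=\frac1{\alpha(x)}\int e_k\,dZ\quad(k\le\ell),\qquad G_{\ell+1}=\frac{U_\delta-u-\nu(x)(Z_\delta-z)}{\gamma(x)\sqrt\delta}.$$

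We have $V_{k\Delta}=v+k\Delta z+\int(k\Delta-t)_+dZ_t$. Hence $G$ is an invertible affine function of $\mathbf X$.

Let $G^0=(\int e_0dW^1,\dots,\int e_\ell dW^1,W^2_\delta/\sqrt\delta)$, a standard normal vector. The Malliavin derivatives of $X_t$ are bounded pointwise in every $L^p$. Freezing the coefficients therefore gives

$$\|G\|_{2,p}\le C,\qquad\|G-G^0\|_{2,p}\le C\sqrt\delta(1+|z|).$$

*Nondegeneracy.* Let $\mathsf M$ be the Malliavin matrix of $G$. For a unit vector $\mathbf a$, write $\mathbf a^TG=\int\psi^Td(Z,U)$. The function $\psi$ is deterministic and affine on each sampling step, and its $L^2$ norm is bounded above and below. With $L$ the diffusion matrix of $(Z,U)$,

$$\mathsf D_s(\mathbf a^TG)=\psi(s)^TL(X_s)+R_s,\qquad \|R_s\|_p\le C\|\psi\|_{L^2[s,\delta]}.$$

Let $A_k$ be the norm of $\psi$ on the $k$th step. Given $t\in(0,1)$, choose $k$ to maximise $A_kt^{-2k}$. Then $A_k\ge t^{2\ell}/C$, and $A_l\le t^2A_k$ for $l>k$.

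Let $I$ be the final interval of length $t\Delta$ in step $k$, and put $A=\int_I|\psi|^2$. Since $\psi$ is affine on that step, $A\ge t^3A_k^2/C$. It follows that $\|\psi\|^2_{L^2[s,\delta]}\le CA$ for $s\in I$, and so $\|\int_I|R_s|^2ds\|_p\le CtA$. On the other hand, $\int_I|\psi^TL|^2\ge A/C$. Markov's inequality gives

$$P(\mathbf a^T\mathsf M\mathbf a<t^{4\ell+3}/C)\le C_pt^p\quad\text{for all }p.$$

Together with the moment bounds on $\mathsf M$, this bounds all moments of $\mathsf M^{-1}$ uniformly (Nualart, 2006, Lemma 2.3.1).

*Integration by parts.* For a random vector $F$, set $S(F)=\mathsf D^*(F^T\mathsf M^{-1}\mathsf DG)$. Then

$$
E[\nabla f(G)\cdot F]=E[f(G)S(F)],\qquad\|S(F)\|_2\le C\|F\|_{1,4}.\tag{11}
$$

The linear part of the map $\mathbf X\mapsto G$ sends $(\partial+y\partial_u)\mathbf X-(0,\dots,0,y')$ to the vector $F$ with

$$F_k=\alpha(x)^{-1}\int e_k\,dY^Z\quad(k\le\ell),\qquad F_{\ell+1}=c\sqrt\delta/\gamma(x).$$

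So (9) holds with $S=S(F)$. The linear equation for $Y$ gives

$$\|F_k-\omega G^0_k\|_{1,p}\le C\sqrt\delta(1+|z|)(1+|y|),\qquad k\le\ell.$$

In $S(F)$, replace these $F_k$ by $\omega G_k^0$, $G$ by $G^0$, and $\mathsf M$ by the identity. The result is $\omega\xi^\ell+cW^2_\delta/\gamma(x)$. Hölder's inequality and the bound $\|\mathsf D^*(\cdot)\|_2\le\|\cdot\|_{1,2}$ give (10). $\square$

**Lemma 3.** *Put $\rho_t=\varepsilon+|m(V^\theta_t)|$. For $k>1$, we have $E\rho_t^{-k}\le C\varepsilon^{1-k}$, uniformly in $t\le T$ and in $\theta$ near $\theta_0$.*

**Proof of Lemma 3 and Proposition 1.** Apply (11) with $\ell=1$ and $\delta=t$. It gives $Ef'(V_t)=E[f(V_t)S]$, where $ES=0$ and $\|S\|_2\le Ct^{-3/2}$. The density of $V_t$ at $v$ is therefore at most

$$Ct^{-3/2}P(|V_t-v_0|\ge|v-v_0|)^{1/2}\le C|v-v_0|^{-3/2},$$

because $\|V_t-v_0\|_3\le Ct$. This is bounded near the critical levels, and the lemma follows from (C3).

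Bulinskaya's lemma says that a $C^1$ process, whose marginal densities are bounded near a level, almost surely never meets that level with zero derivative (Azaïs and Wschebor, 2009, Proposition 1.20). The crossings thus form a closed set of isolated points, and $T$ is almost surely not one of them. $\square$

**Replacing weights.** We shall use the following observation several times. Let $d(t)$ be the distance from $t$ to the crossings, with $d(t)=1$ if there are none. Suppose that

$$
|k_n(t)|\le O_P(1)\,(1+d(t)/\varepsilon)^{-2},\tag{12}
$$

and that $k_n(\tau_j+\varepsilon s)\to k^j(s)$ in probability, locally uniformly in $s$. By dominated convergence,

$$\varepsilon^{-1}\int_0^Tk_n^2\to\sum_j\int(k^j)^2 .$$

A locally square-integrable martingale $M$ started at $0$ satisfies $P(|M_T|>t,\langle M\rangle_T\le t^3)\le t$. Consider martingales with predictable weights $k_n$ and bracket at most $C\varepsilon^{-1}\int k_n^2$. They are tight under (12). Two of them, with the same integrator and the same limits $k^j$, differ by $o_P(1)$. Both conclusions hold on any event on which the hypotheses hold.

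If $\theta_n=\theta_0+O(r)$, Proposition 1 gives $m(V^{\theta_n}_{\tau_j+\varepsilon s})/\varepsilon\to\mu(X_{\tau_j})s$. By Lemma 1, all the weights below that are built from $K$ or $\phi'$ satisfy (12).

**The central martingale.** The second difference of $V$ at time $k\Delta$ equals $\int(\Delta-|t-k\Delta|)_+dZ_t$, and these hat functions have Gram matrix $\Delta^3\Sigma$. Hence $\hat Q[I]$ is the average of $(\int e\,dZ)^2$ over an orthonormal basis of the span of the hat functions supported in $I$.

Let $\xi[I]=\sum_e\{(\int e\,dW^1)^2-1\}$. If $I$ has $k$ steps and starts at $t$, freezing $\alpha$ gives

$$
\Big\|\hat Q[I]-Q(X^\theta_t;\theta)\Big(1+\frac{\xi[I]}{k-1}\Big)\Big\|_p\le C_p|I|^{1/2}.\tag{13}
$$

Put $\xi_i=\xi[T_i,T_{i+1}]$ and $s_i=m(V_{T_i})/(\varepsilon w(X_{T_i}))$. Along the path at $\theta_0$, define

$$M_n=r\sum_i(\chi q)(X_{T_i})\Big\{K(s_i)\xi_i+\sqrt2\,\varepsilon^{-2}\operatorname{sgn}\mu(X_{T_i})\,\phi'(s_i)(W^2_{T_{i+1}}-W^2_{T_i})\Big\}.$$

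Terms with $\chi=0$ or $w=0$ are set to zero.

The sum of the conditional covariances tends to

$$2\int(K^2+\phi'^2)\,\sum_j[\chi^2w|\mu|^{-1}qq^T](X_{\tau_j}),$$

which equals $\mathcal I$ on $\mathcal E$. The conditional fourth moments sum to $O_P(D/\varepsilon)$. The conditional covariances with the increments of $W^1$ vanish by parity, and those with $W^2$ sum to $O_P(\varepsilon^{1/2})$.

In a Brownian filtration, these are the hypotheses of the stable central limit theorem for martingale arrays (Jacod and Protter, 2012, Theorem 2.2.15). Hence

$$
M_n\to\mathcal I^{1/2}N\quad\text{stably in law on }\mathcal E.\tag{14}
$$

### 6.3. A representation of the score

For $a\in(0,1]$, put $\mu_a=(\mu^2+a^2)^{1/2}$. Let $w_a$ be $w$ with $|\mu|$ replaced by $\mu_a$, and let $s_a=m/(\varepsilon w_a)$. These are functions of $x$, taken at $\theta_0$.

In this subsection a subscript $i$ denotes evaluation at $X^\theta_{i\delta}$, and $\xi^\ell_i$ is the variable $\xi^\ell$ of the block $[i\delta,(i+1)\delta]$. The last block may extend past $T$. Define

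$$S_n^{\ell,a}(\theta)=\sum_i(\chi h^Tq)_i\Big\{K(s_{a,i})\,\xi_i^\ell+\sqrt2\,\varepsilon^{-2}\frac{\mu_i}{\mu_{a,i}}\,\phi'(s_{a,i})(W^2_{(i+1)\delta}-W^2_{i\delta})\Big\}.$$

We have $\operatorname{Var}\xi^\ell\le4\delta/\varepsilon^4$, and $w_a$ is bounded on $\operatorname{supp}\chi$ uniformly in $a$. Lemmas 1 and 3 give

$$
r^2E\,S_n^{\ell,a}(\theta)^2\le Cr^2\sum_i\delta\,E\rho_{i\delta}^{-4}\le C,\tag{15}
$$

with $C$ independent of $\ell$ and $a$.

**Lemma 4.** *(a) Fix $\ell$ and $a$. For $|\theta-\theta_0|\le r|h|$ there are variables $S_n(\theta)$ such that*

$$
\partial E_\theta\psi(V_{0:n})=E[\psi(V^\theta_{0:n})S_n(\theta)],\qquad\psi\in C_b^\infty,\tag{16}
$$

*and $r\|S_n(\theta)-S_n^{\ell,a}(\theta)\|_2\to0$ uniformly in $\theta$.*

*(b) Under the hypothesis of Proposition 2, (16) holds for $|\theta-\theta_0|\le\varepsilon$, with variables satisfying $\|S_n(\theta)\|_2\le C/\varepsilon$.*

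**Proof.** *Construction.* Put $H=\varepsilon^{3/2}$, $\lambda=\delta/H$ and

$$\eta=-\chi\,\partial Q\,\frac{\phi(s_a)}{\varepsilon w_a},\qquad\dot\eta=-\chi\,\partial Q\,\frac{\mu\,\phi'(s_a)}{(\varepsilon w_a)^2}.$$

Here $\partial Q$ is the derivative of the original $Q$ at $\theta_0$. Start from $y_0=0$. On block $i$, apply Lemma 2 conditionally on the past, with

$$y=y_i,\qquad c=c_i:=-\dot\eta_i+\zeta_i/H,\qquad\zeta_i:=y_i-\eta_i.$$

This produces $y_{i+1}=y'$ and a martingale difference $S_i$. Let $S_n(\theta)=\sum_iS_i$.

Let $f_i(o;x,\theta)$ be the expectation of $\psi$ given the observations $o$ up to time $i\delta$ and the state $x$ at that time. By (9), evaluated along the path,

$$E[(\partial+y_i\partial_u)f_i]=E[(\partial+y_{i+1}\partial_u)f_{i+1}]+E[\psi S_i].$$

The last $f_i$ depends on neither $u$ nor $\theta$. Summation proves (16).

*Bounds on $\zeta$.* If the argument $m$ in $s_a$ is held fixed, the derivatives of $\eta$ of order at most two are $O(1/\rho)$, by Lemma 1. Itô's formula therefore gives

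$$d\eta(X_t)=\{\dot\eta(X_t)+O(\rho_t^{-1})\}\,dt+O(\rho_t^{-1})\,dW_t.$$

On block $i$ we also have $\|\dot\eta(X_t)-\dot\eta_i\|_p\le C(\delta\varepsilon^{-3}+\sqrt\delta\,\varepsilon^{-2})\le C$. The variable $Y^U_\delta-y_i-\nu Y^Z_\delta$ is an Itô integral plus a time integral, with integrands of conditional $L^p$ norm $O(1+|y_i|)$. Consequently

$$\zeta_{i+1}=(1-\lambda)\zeta_i+A_i+B_i,$$

where the $B_i$ are martingale differences and

$$\|A_i\|_p\le C\delta(\|\zeta_i\|_p+\varepsilon^{-1}),\qquad\|B_i\|_p\le C\sqrt\delta(\|\zeta_i\|_p+\varepsilon^{-1}).$$

By (C3), $|\zeta_0|\le C$. Solving the recursion and using Burkholder's inequality, we get

$$\|\zeta_i\|_p\le C(1-\lambda)^i+C\sqrt H\big(\max_l\|\zeta_l\|_p+\varepsilon^{-1}\big).$$

Hence $\|\zeta_i\|_p\le C\sqrt H/\varepsilon=C\varepsilon^{-1/4}$ for every $p$ and small $\Delta$.

Next write

$$m_{i+1}\zeta_{i+1}=(1-\lambda)m_i\zeta_i+m_iA_i+m_iB_i+(m_{i+1}-m_i)\zeta_{i+1}.$$

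The ratio $|m_i|/\rho_t$ is bounded in $L^p$ on block $i$. So $m_iA_i$ and $m_iB_i$ satisfy the preceding bounds with $1+\|m_i\zeta_i\|_p$ in the parentheses. The last term has norm $O(\delta\varepsilon^{-1/4})$, and its accumulated contribution is $O(H\varepsilon^{-1/4})=O(\sqrt H)$. The same argument now yields

$$
\|\rho_{i\delta}\,\zeta_i\|_p\le C\{\sqrt H+(1-\lambda)^i\}.\tag{17}
$$

*Identification of the main term.* By (8) and the definition of $w_a$,

$$\omega_i=(\chi h^Tq)_iK(s_{a,i})+g_im_i\zeta_i+O(r(1+|y_i|)),$$

$$-\frac{\dot\eta}{\gamma}=\sqrt2\,\varepsilon^{-2}\chi h^Tq\,\frac{\mu}{\mu_a}\phi'(s_a)\quad\text{at }\theta_0 .$$

Changing $\theta_0$ to $\theta$ in $\gamma$ causes a relative error $O(r)$, which is negligible by (15). All errors in (10) are martingale differences. Therefore

$$E\{S_n(\theta)-S_n^{\ell,a}(\theta)\}^2\le C(1+R_1+R_2+R_3+R_4),$$

where, by (17), Lemma 3 and Hölder's inequality,

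$$
\begin{aligned}
R_1&=\sum_iE(m_i\zeta_i)^2\le CH/\delta\le C\varepsilon^{-5/2},\\
R_2&=H^{-2}\sum_i\delta E\zeta_i^2\le H^{-2}\sum_i\delta\|\rho_{i\delta}\zeta_i\|_6^2\|\rho_{i\delta}^{-1}\|_3^2\le C\varepsilon^{-17/6},\\
R_3&=r^2\sum_iE(1+y_i^2)\le C\varepsilon^{-2},\\
R_4&=\sum_i\delta\,E\big[(1+Z_{i\delta}^2)(1+y_i^2+\delta c_i^2)\big]\le C\varepsilon^{-2}.
\end{aligned}
$$

For the last two lines we used $Ey_i^2\le C/\varepsilon$, $\|y_i\|_4\le C/\varepsilon$ and $\|c_i\|_4\le C\varepsilon^{-2}$. Each $R_k$ is $o(\varepsilon^{-3})=o(r^{-2})$, which proves (a).

For (b), take $\ell=1$, $\eta=-\chi\eta_0$, $\dot\eta=0$ and $H=\varepsilon^2$. Now $\eta$ has bounded derivatives, and the first recursion gives $\|\zeta_i\|_p\le C\{\sqrt H+(1-\lambda)^i\}$. By (8), $|\omega_i|\le C(|\zeta_i|+\varepsilon)$. Then (10) gives

$$ES_n(\theta)^2\le C(H/\delta+\varepsilon^2/\delta+1/H)\le C\varepsilon^{-2}.\qquad\square$$

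After integration in $\theta$, identity (16) extends to bounded measurable $\psi$ by a monotone class argument.

**Proof of Proposition 2.** In the localised model, Lemma 4(b) bounds the total variation distance by $C|t_n|/\varepsilon\to0$. Let $\mathcal K\uparrow\mathcal X$. An estimator with uniform error $o_P(\varepsilon)$ would have uniform error $o_P(t_n)$ for some $t_n=o(\varepsilon)$, and would then separate the two laws. $\square$

### 6.4. Expansion of the estimating function

**Lemma 5.** *Let the true parameter be $\theta_n=\theta_0+O(r)$, and let $\vartheta_n=\theta_0+O(\varepsilon)$ be deterministic. On $\mathcal E$, we have $\hat{\mathcal I}_n(\vartheta_n)\to\mathcal I$ in probability, and*

$$\Xi_n(\vartheta_n)=M_n'+r^{-1}\hat{\mathcal I}_n(\vartheta_n)(\theta_n-\vartheta_n)+O_P(\varepsilon^{0.3}r^{-1}|\theta_n-\vartheta_n|),$$

*with $M_n'=O_P(1)$. If the crossed zeros of $m(\cdot;\vartheta_n)$ are within $o(\varepsilon)$ of those of $m(\cdot;\theta_0)$, then $M_n'=M_n+o_P(1)$.*

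**Proof.** Here paths are taken at $\theta_n$ and functions at $\vartheta_n$. By Proposition 1, with probability tending to one there is exactly one passage near each $\tau_j$ and no other. It has length $O_P(\varepsilon^{2/3})$, and $|m|\sim\varepsilon^{2/3}$ at its start.

By (13), the numerator of $\hat u$ is $mU+O_*(\varepsilon)$. The Hölder continuity of the paths then gives $X_t-\hat x=O_*(\varepsilon^{1/3})$ throughout the passage. This proves the convergence of $\hat{\mathcal I}_n$.

On a passage, put

$$s_t=\frac{m(V_t)}{\varepsilon w(\hat x)},\qquad \tilde U_t=U_t-\hat u-\nu(\hat x)(Z_t-\hat z)=O_*(\varepsilon^{1/3}).$$

We have $\hat Z-Z=O_*(\varepsilon^2)$. By (13) and (C2), the expression in braces in (5) equals

$$\frac{Q(X_{T_i};\theta_n)\,\xi_i}{\ell_n-1}+\{Q(X_{T_i};\theta_n)-Q(X_{T_i};\vartheta_n)\}+m(V_{T_i})\tilde U_{T_i}+O_*(\varepsilon^{7/4}).$$

Write $\Xi_n=\mathcal T_1+\mathcal T_2+\mathcal T_3+\mathcal T_4$ accordingly. Since $\sum_iD|K_i|=O_P(\varepsilon)$, we have $\mathcal T_4=O_*(\varepsilon^{1/4})$.

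The change of variables $t\mapsto s_t$ gives

$$\sum_iDK_i=\varepsilon\kappa\,(w/|\mu|)(\hat x)\,\{1+O_*(\varepsilon^{1/3})\}.$$

Taylor's formula then shows that

$$\mathcal T_2=r^{-1}\{\hat{\mathcal I}_n(\vartheta_n)+O_*(\varepsilon^{1/3})\}(\theta_n-\vartheta_n).$$

For $\mathcal T_3$ we use $sK=-\phi''$. The contribution of one passage is

$$-\varepsilon^{-3/2}\Big(\frac{qw}Q\Big)(\hat x)\Big\{\int\phi''(s_t)\tilde U_t\,dt+O_*(\varepsilon^{11/4})\Big\},$$

where the remainder comes from the Riemann sum.

Let $t^*$ be the time at which $s_t=0$, and put $\mu^*=\mu(X_{t^*})$. Inserting the factor $\mu(X_t)/\mu^*$ changes the integral by $O_*(\varepsilon^{3/2+1/3})$, by Hölder continuity and the decay of $\phi''$. Since $ds_t=\mu(X_t)\,dt/(\varepsilon w(\hat x))$, we can now integrate by parts. At the ends of the passage, $\phi'(s_t)\tilde U_t=O_*(\varepsilon)$. The contribution becomes

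$$\varepsilon^{-1/2}\,\frac1{\mu^*}\Big(\frac{qw^2}{Q}\Big)(\hat x)\int\phi'(s_t)\,d\tilde U_t+o_P(1).$$

The process $\tilde U$ has drift $O_P(1)$, and its $W^1$ coefficient $\beta-\nu(\hat x)\alpha$ tends to zero. Its $W^2$ coefficient is $\gamma$, and $w^2\gamma/(Q\mu)=\sqrt2\operatorname{sgn}\mu$. Thus

$$\mathcal T_3=\sum_{\text{passages}}\sqrt2\,\varepsilon^{-1/2}q(\hat x)\operatorname{sgn}\mu(\hat x)\int\phi'(s_t)\,dW^2_t+o_P(1).$$

Finally, $\varepsilon^{-5/2}D/(\ell_n-1)\sim r$, and $\hat x$ is known at the start of its passage. So $\mathcal T_1$ and the last sum are martingales of the same form as the two parts of $M_n$, with weights satisfying (12). They are therefore tight. Under the additional hypothesis, their weights have the same local limits as those of $M_n$, so $\mathcal T_1+\mathcal T_3=M_n+o_P(1)$. $\square$

### 6.5. Proof of Theorem 1

Write $\Xi_n$ and $\hat{\mathcal I}_n$ for the statistics at $\theta_0$. Their joint convergence follows from Lemma 5, (14) and localisation.

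*The score is close to $h^TM_n$.* Let $\ell$ be a power of two, so that it divides $\ell_n$ for large $n$. We claim that, for $\theta_n=\theta_0+O(r)$ and $t>0$,

$$
\lim_{\ell\to\infty,\ a\to0}\ \limsup_nP\big(|rS_n^{\ell,a}(\theta_n)-h^TM_n|>t\big)=0.\tag{18}
$$

First replace the weights of $rS_n^{\ell,a}$ by those of $h^TM_n$, which are constant on each $[T_i,T_{i+1})$. The limiting bracket of the difference tends to zero as $a\to0$, uniformly in $\ell$.

Next, the hat functions supported in $[T_i,T_{i+1}]$ span a space of dimension $\ell_n-1$. It is contained in the sum of the piecewise affine spaces of the $\ell$-blocks, which has dimension $\ell_n+\ell_n/\ell$. The sum of the corresponding variables $\xi^\ell$ therefore differs from $\xi_i$ by a centred chi-square variable with $\ell_n/\ell+1$ degrees of freedom. The limiting bracket of this second difference is a finite random variable divided by $\ell$. This proves (18).

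*An observable event.* Fix $B>0$ and a compact set $\mathcal K_0$ in the interior of $\mathcal K$. Let $\mathcal A_n$ be the event that $|\Xi_n|+|\hat{\mathcal I}_n|\le B$ and that every passage has $\hat x\in\mathcal K_0$. Under $\theta_n=\theta_0+O(r)$, we have $P(\mathcal A_n\setminus\mathcal E)\to0$.

To see this, note that the first two coordinates of $\hat x$ converge to $(V,Z)_{\tau_j}$. We need only consider the case where this point lies in the projection of $\mathcal K_0$. Near $\tau_j$, the argument of $\Psi$ is then in the range where $\Psi$ is the identity, so $\hat u\to\pi(U_{\tau_j})$. If the limit of $\hat x$ is in $\mathcal K_0$, monotonicity of $\pi$ forces $\pi(U_{\tau_j})=U_{\tau_j}$. Hence $X_{\tau_j}\in\mathcal K_0$.

*Integration of the score.* Put $\Lambda_n(h)=h^T\Xi_n-\frac12h^T\hat{\mathcal I}_nh$. Let $\psi$ be a function of the data with $|\psi|\le1_{\mathcal A_n}$. By (16) and the product rule,

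$$
\begin{aligned}
&E_{\theta_0+rh}[\psi e^{-\Lambda_n(h)}]-E_{\theta_0}\psi\\
&\quad=\int_0^1E_{\theta_0+srh}\Big[\psi e^{-\Lambda_n(sh)}\big\{rS_n(\theta_0+srh)-h^T\Xi_n+sh^T\hat{\mathcal I}_nh\big\}\Big]ds .
\end{aligned}
$$

Along any sequence of values of $s$, Lemmas 4 and 5 show that the braces equal $rS_n^{\ell,a}-h^TM_n+o_P(1)$ on $\mathcal A_n$. By (15), their $L^2$ norm on $\mathcal A_n$ is asymptotically bounded independently of $\ell$ and $a$. The left side does not depend on $\ell$ or $a$. Therefore (18) gives

$$
\big\|1_{\mathcal A_n}\big(e^{-\Lambda_n(h)}P^n_{\theta_0+rh}-P^n_{\theta_0}\big)\big\|_{TV}\to0.\tag{19}
$$

Keep $B$ and $\mathcal K_0$ fixed and let $\mathcal K\uparrow\mathcal X$. Since $\Lambda_n(h)$ is bounded on $\mathcal A_n$, (19) holds in the original model. In that model, $\liminf_nP_{\theta_0}(\mathcal A_n)\to1$ as $B\to\infty$ and $\mathcal K_0\uparrow\mathcal X$. The expansion of the likelihood follows.

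*The minimax bound.* This is the usual Bayes argument (Le Cam and Yang, 2000). Give $h$ the prior $\Pi=N(0,k\,\mathrm{Id})$. By (19), on $\mathcal A_n$ we may replace $P^n_{\theta_0+rh}$ by $e^{\Lambda_n(h)}P^n_{\theta_0}$ for $|h|\le R$. Extending the integral to all $h$ costs at most $\sup\mathcal L\int_{|h|>R}e^{B|h|}d\Pi$, which tends to zero as $R\to\infty$.

The resulting posterior is normal with covariance $(\hat{\mathcal I}_n+k^{-1}\mathrm{Id})^{-1}$, and its mean minimises the posterior loss. The normalising factor $\int e^{\Lambda_n}d\Pi$ converges in law, jointly with $\hat{\mathcal I}_n$, to a variable whose conditional mean given $\mathcal I$ is one. Apply Fatou's lemma, and let $B\to\infty$ and $\mathcal K_0\uparrow\mathcal X$. This gives (6) with $\mathcal I+k^{-1}\mathrm{Id}$ in place of $\mathcal I$. Finally let $k\to\infty$. $\square$

### 6.6. Proof of Theorem 2

With probability arbitrarily close to one, the rounded preliminary estimator is one of a bounded number of deterministic points within $O(\varepsilon)$ of $\theta_0$. Lemma 5 applies to each of them. On $\mathcal E\cap\{\det\mathcal I>0\}$, the first step therefore has error $O_P(r+\varepsilon^{1.3})=O_P(\varepsilon^{1.3})$.

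The same reasoning applies after the second rounding. Since $\varepsilon^{1.3}=o(\varepsilon)$, the last assertion of Lemma 5 is now available, and

$$\hat\theta_n-\theta_n=r\,\mathcal I^{-1}M_n+o_P(r)+O_P(\varepsilon^{1.6}).$$

As $\varepsilon^{1.6}=o(r)$, the result follows from (14) and localisation. $\square$

### 6.7. Proof of Proposition 3

Let $H$ be a multiple of $\Delta$. Say that $f$ is *tracked at mesh $H$* if there are statistics $\hat f_i$, computed from the data in $[iH,(i+1)H]$, whose errors $\epsilon_i=\hat f_i-f(X_{iH})$ satisfy

$$\|\epsilon_i\|_p\le C_p\sqrt H,\qquad\|E(\epsilon_i\mid\mathcal F_{iH})\|_p\le C_pH$$

for all $p$, uniformly in $i$ and $\theta$. Define $\langle f,f'\rangle$ by $d[f(X),f'(X)]_t=\langle f,f'\rangle(X_t)\,dt$. In this subsection a prime is only a label.

**Lemma 6.** *Let $f,f'$ be smooth with bounded derivatives, and tracked at mesh $H$. Put $k=\lceil H^{-1/2}\rceil$ and $H'=(k+3)H$. Then $f$, $f'$ and $\langle f,f'\rangle$ are tracked at mesh $H'$.*

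**Proof.** For $f$ and $f'$, keep the first statistic of each new block. For the bracket, use the following version of the estimator of Zhou (1996), with indices counted from the start of the block:

$$\frac1{kH}\sum_{i=1}^k(\hat f_{i+1}-\hat f_i)(\hat f'_{i+2}-\hat f'_{i-1}).$$

Let $d_i,d_i'$ be the increments of $f(X),f'(X)$ on $[iH,(i+1)H]$. The summand is

$$(d_i-\epsilon_i+\epsilon_{i+1})(d'_{i-1}-\epsilon'_{i-1}+d'_i+d'_{i+1}+\epsilon'_{i+2}).$$

The products with equal indices are $d_id_i'-\epsilon_id_i'+\epsilon_{i+1}d'_{i+1}$. The last two telescope, and contribute $O(1/k)=O(H')$.

A product with unequal indices is a martingale difference of order $H$ plus a term of order $H^{3/2}$, by conditioning at the larger index. The same is true of $d_id_i'-H\langle f,f'\rangle(X_{iH})$. After normalisation, the martingales contribute $O(k^{-1/2})=O(\sqrt{H'})$ with conditional mean zero, and the other terms contribute $O(H')$.

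Finally, within a block the increments of $\langle f,f'\rangle(X)$ have norm $O(\sqrt{H'})$ and conditional mean $O(H')$. $\square$

The functions $v$ and $z$ are tracked at mesh $\Delta$ by the data and their forward difference quotients. Two applications of Lemma 6 track $v$, $z$, $Q$ and $\langle z,Q\rangle$ at a mesh $H\asymp\varepsilon$.

By Taylor's formula, any polynomial in these four functions is tracked by plugging in. Splitting the errors into martingale differences and conditional means shows that its average over the blocks is estimated with error $O_P(\varepsilon)$.

In the SIE model, put $\lambda_k=\sigma_k^2F_k$. The sums $\sum_{k=E,I}\lambda_k^lF_kG_k$ for $l=0,1,2$ are $Z-F_L$, $Q$ and $\langle z,Q\rangle$. Hence, as long as the path is in $\mathcal K$,

$$\langle z,Q\rangle=\sigma_E^2\,F_EQ+\sigma_I^2\,F_IQ-\sigma_E^2\sigma_I^2\,F_EF_I(Z-F_L).$$

Least squares on the three tracked regressors estimates the three coefficients with error $O_P(\varepsilon)$, provided that the true regressors are linearly independent in $L^2[0,T]$.

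They are so almost surely. Since $Z$ has positive quadratic variation, $V$ is constant on no interval and $Z-F_L$ vanishes on no interval. A nontrivial linear relation would therefore express $Q$ as a smooth function of $(V,Z)$ on some interval where $m(V)\ne0$. The covariation density of $(Z,Q)$ would be singular there, whereas its determinant is $m^2\alpha^2\gamma^2>0$.

Take the square roots of the positive parts of the first two estimated coefficients, and let $\mathcal K\uparrow\mathcal X$. $\square$

### 6.8. Proof of Theorem 3

When $V\le V_I$, we have $dV/dt>F_L(V_I)>0$. When $V=V_E$, we have $dV/dt<0$. Thus $(V_I,V_E)$ is invariant. A path started below $V_I$ crosses every level in $(V_0,V_I]$ exactly once before time $T$. Proposition 3 gives the upper bound $n^{-1/4}$ in all cases.

*Case (i).* Restrict $\mathcal X$ to $V_I<v<V_E$. There $m\ne0$, so Proposition 2 applies in every direction.

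*Case (iii).* At $V_I$ we have $q=(1/\sigma_E,0)^T$, while both entries of $q$ are positive at $v^*$. So $\mathcal I$ is invertible, and Theorems 1 and 2 apply.

*Case (ii).* Restrict $v$ to an open interval that contains $[V_0,V_E)$ and has $V_I$ as its only critical level. By (4), $\partial_{\sigma_I}Q=2\sigma_IF_I^2G_I$ is a smooth multiple of $m$ there. Proposition 2 gives the lower bound for $\sigma_I$.

At $V_I$ we have $\gamma=\sigma_I\sqrt{G_I}$ and $Q/|\partial_vm|=(V_E-V_I)G_E$. Formula (3) therefore reduces to (7), and Theorem 1 gives the lower bound for $\sigma_E$.

It remains to check that an error $O(\varepsilon)$ in the trial value of $\sigma_I$ is harmless. It does not move the critical level $V_I$, so $M_n'=M_n+o_P(1)$ in Lemma 5. It changes $Q$ by $O(\varepsilon m^2)$. Since $s^2K(s)$ is integrable, its contribution to $\mathcal T_2$ is $O_P(\varepsilon^{-5/2}\cdot\varepsilon\cdot\varepsilon^3)=o_P(1)$. The proof of Theorem 2 then applies to the first coordinate alone, and gives the limit $\mathcal I_{11}^{-1/2}N_1$. $\square$
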